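# What Transformers Can Learn in Context: An Inverse Approximation Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jiao, Huang, Wei and Chen showed that a transformer can learn a function class in context if the class has common features with small $\ell_1$ coefficients. We prove a converse. Take a transformer of any depth and with any weights, and suppose that it competes with a class $\mathcal F$ even when its attention averages are perturbed at the level of their sampling error. Running it on pure-noise labels then produces features that represent all of $\mathcal F$ with small $\ell_1$ norm, and a Lasso on these features learns $\mathcal F$ from the same number of examples. For a known input law, we bound the optimal risk on every convex symmetric class above and below by the same width, up to constant factors in the risk and a polynomial change in the size. For classes on the hypercube defined by Fourier magnitudes, this shows that an approximate form of the envelope condition of Li et al. is necessary and sufficient for learning at polynomial size. When the input law is unknown, the features must be allowed to depend on the unlabeled prompt: we exhibit a class of Barron functions that a polynomial-size transformer learns, but that needs exponentially many fixed features.

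## 1 Introduction

### 1.1 In-context learning

A pretrained transformer can be shown examples $(x_1,y_1),\dots,(x_N,y_N)$ of an unfamiliar task and then predict the label of a query $x_{N+1}$, with its weights frozen. Approximation theory asks which families of tasks can be learned in this way by a network of moderate size.

### 1.2 An inverse theory for in-context learning?

**Prior work: sufficient conditions.** Early constructions had transformers imitate gradient descent for linear regression [1, 2]. Li et al. [3] reached general function classes in two steps. First they found bounded features $\Phi$ such that every $f\in\mathcal F$ is close to some $\Phi^\top\rho$ with $|\rho|_1$ small. Then they built a transformer that finds $\rho$ by solving a Lasso problem. Their first step uses the parameter

$$C_{\mathcal F}=\sup_{f\in\mathcal F}|f(0)|+\int|\omega|_2\,\sup_{f\in\mathcal F}|F_f(\omega)|\,d\omega,\tag{1}$$

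where $F_f$ is the Fourier transform of $f$. The supremum is inside the integral, so all tasks must share a Fourier envelope. This is much stronger than Barron's condition [4] on each task.

**Are these conditions necessary?** A deep transformer can form new features at every layer, in response to the labels it has already read. One might therefore expect it to do far more than run a Lasso. An inverse theorem would decide the matter, by starting from an arbitrary successful transformer and deducing the structure of the class it learns.

### 1.3 An overview of our main contributions

We study networks whose guarantee survives errors of order $\sqrt{\log S/N}$ in their attention averages, where $S$ is the number of averages. This is the order of the largest sampling error among $S$ averages. We call such networks *stable*. Bounded-weight transformers are automatically stable on long contexts (Proposition 1).

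- **Features and Lasso are necessary (Theorem 1).** A stable network with excess risk $\varepsilon$ contains explicit features, computed without the labels, on which a Lasso has excess risk $O(\sqrt{\varepsilon+1/S})$. The depth of the network enters only through $S$.
- **A width characterizes the optimal risk (Theorem 2).** This holds for every convex symmetric class under a known input law. It implies that an approximate form of (1) is necessary for Fourier-defined classes on the hypercube (Corollary 1).
- **The dependence on the unlabeled prompt is unavoidable (Theorem 3).** When the input law is unknown, fixed features are not necessary, and having good features for each law separately is not sufficient. Both gaps are exponential.

### 1.4 Related work

**In-context learning.** Direct theorems now cover nonparametric regression [5], attention as a featurizer [6], Lasso on path signatures [7], and continuous in-context maps [8]. For an MLP followed by one linear attention layer, Kim and Suzuki [9] note that predictions lie in the span of the MLP features. Raj and Reddy [10] study tasks on which depth helps through adaptive inference. We know of no earlier converse to [3] for general deep transformers.

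**Statistical queries.** Our notion of stability adapts Kearns's model [11], and answering queries according to a reference law is the standard lower-bound method there [12]. The closest precedent for our known-law results is Feldman's characterization of statistical query learning, up to polynomial factors [13]. Feldman and Ghazi [14] compare queries on several samples with queries on one. Theorem 3(ii) adapts their hyperplane example.

Fixed features are known to be necessary for distribution-free learners that are correlational or nonadaptive [15, 16]. Separations for other learners appear in [17, 18]. Relative to this literature, we treat arbitrarily nested pairwise averages, keep the sample size unchanged, and obtain constant-factor bounds on the risk. We also read the features off the network without knowing the input law.

**Optimal recovery.** That adaptive linear measurements do not help on convex symmetric sets is classical [19]. The estimators in our upper bounds follow [20, 21] and the transductive Lasso [22]. Theorem 3(i) uses sample points as landmarks, as in [23], on an incidence structure due to Wenger [24].

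### 1.5 Notation

We write $|\cdot|_p$ for vector norms. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $L^p(P)$, where $P$ is the input law. A subscript $X$ indicates that $P$ is the empirical law of a finite multiset $X$. The map $\mathrm{clip}$ projects onto $[-1,1]$. Constants in $O(\cdot)$ and $\lesssim$ are universal.

## 2 Problem formulation

### 2.1 Setting: in-context learning

Inputs lie in a measurable subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Let $\mathcal U$ be the set of measurable functions from $\mathcal X$ to $[-1,1]$. The demonstrations $z_i=(x_i,y_i)$, $i\le N$, are i.i.d. with

$$x_i\sim P,\qquad |y_i|\le1,\qquad \mathbb E[y_i\mid x_i]=r(x_i).$$

The query $x_{N+1}\sim P$ is independent of them. Unlike in [3], the noise is bounded and may depend on the input.

The excess risk of a prediction $\hat y$ over a class $\mathcal F\subset\mathcal U$ is

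$$\mathbb E\big(\hat y-r(x_{N+1})\big)^2-\inf_{f\in\mathcal F}\|f-r\|_2^2.\tag{2}$$

The regression function $r$ ranges over a class $\mathcal R$ with $\mathcal F\subset\mathcal R\subset\mathcal U$. The choice $\mathcal R=\mathcal F$ is the well-specified problem, and $\mathcal R=\mathcal U$ asks for an oracle inequality. We call $\mathcal F$ *balanced* if $tf\in\mathcal F$ whenever $f\in\mathcal F$ and $|t|\le1$.

### 2.2 Transformer architecture

**Transformers.** In [3], a demonstration is embedded as $(x_i,1,y_i,1,0,\dots,0)\in\mathbb R^D$ and the query as $(x_{N+1},1,0,\dots,0)$. Each of the $L$ layers applies

$$h_j\leftarrow h_j+\frac1N\sum_{i=1}^{N+1}\sum_pV_ph_i\,\sigma\big((Q_ph_i)^\top K_ph_j\big),\qquad h_j\leftarrow h_j+U\,\mathrm{ReLU}(Wh_j).\tag{3}$$

Here $p$ indexes the heads and $\sigma$ is the logistic function. The prediction is one coordinate of the query token, which we clip to $[-1,1]$.

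**General networks.** Our converses hold in a larger model. A *network* embeds each token separately and then computes, for $l\le L$ and $j\le N+1$,

$$a_j^l=\frac1N\sum_{i=1}^N\mathsf m_l(h_i^{l-1},h_j^{l-1})+e_j^l,\qquad h_j^l=\Psi_l\big(h_j^{l-1},h_{N+1}^{l-1},a_j^l\big).\tag{4}$$

The messages $\mathsf m_l$ take values in $[-1,1]^D$, and the $e_j^l$ are errors. The output $\hat y\in[-1,1]$ is a function of $h^L_{N+1}$. All maps are arbitrary measurable maps. The *size* of the network is its number of scalar averages,

$$S=(N+1)DL.$$

To put (3) in the form (4), divide the sum over heads by a bound on its entries, and move the term $i=N+1$ into $\Psi_l$. A softmax head is a ratio of averages, so it also fits (4).

**Stability.** Throughout the paper we fix a tolerance

$$\tau\ge10\sqrt{\frac{\log S}{N}}.\tag{5}$$

A *perturbation* chooses errors with $|e_j^l|_\infty\le\tau$ as measurable functions of the prompt. We impose one consistency rule. A first-layer average whose message ignores the receiving token is a single statistic of the demonstrations, so it gets a single error, which does not depend on the query.

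The *stable excess risk* $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal R)$ of a network $\mathsf{TF}$ is the supremum of (2) over $r\in\mathcal R$, over label laws with mean $r$, and over perturbations.

Some requirement of this kind is needed. If there are finitely many possible examples, one exact real average can encode the whole sample, and (4) can then run any symmetric estimator.

### 2.3 Key quantities

**Noise features.** Let $\mu_0$ be a law on examples and let $u$ be a query. The *reference run* is (4) with no errors and with every average replaced by an expectation under $\mu_0$. It defines states $h^l(z;u)$ for all examples $z$, query states $h^l_*(u)$, and an output $f^0(u)$.

The *noise run* is the reference run for $\mu_0=P\times\mathrm{Unif}\{\pm1\}$. For inputs $u,v$, let $\Phi_{u,v}$ consist of the coordinates of

$$x\mapsto\tfrac12\Big[\mathsf m_l\big(h^{l-1}((x,1);u),h\big)-\mathsf m_l\big(h^{l-1}((x,-1);u),h\big)\Big],\tag{6}$$

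where $l\le L$, and the receiver $h$ is $h_*^{l-1}(u)$ or $h^{l-1}((v,\pm1);u)$. These are $3DL$ functions in $\mathcal U$.

For a finite multiset $X$, take $P$ to be its empirical law and set $\Phi_X=\bigcup_{u,v\in X}\Phi_{u,v}$. To compute $\Phi_X$, one runs the network on a prompt in which each input of $X$ appears once with each label, using each input in turn as the query.

**Width.** A *dictionary* is a finite list $\Phi\subset\mathcal U$, also viewed as a vector-valued function. Put $\|r\|_\Phi=\max_{\phi\in\Phi}|\langle r,\phi\rangle|$ and define

$$\mathcal W_n=\inf_{|\Phi|\le n}\ \sup\Big\{2\langle r,f\rangle-\|f\|_2^2:\ f\in\mathcal F,\ r\in\mathcal R,\ \|r\|_\Phi\le\tau\Big\}.\tag{7}$$

When $\mathcal R=\mathcal F$, the supremum is the largest squared norm of a task that is nearly orthogonal to every feature.

**Fourier envelope.** We read (1) in terms of measures. Thus $C_{\mathcal G}$ is $\sup_{g\in\mathcal G}|g(0)|$ plus the infimum of $\int|\omega|_2\,d\nu$ over measures $\nu$ such that every $g\in\mathcal G$ has the form

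$$g(x)=g(0)+\int(e^{i\omega^\top x}-1)\,F_g(d\omega),\qquad |F_g|\le\nu.$$

On the cube $\mathcal C_d=\{0,1\}^d/\sqrt d$, the characters $\chi_s(x)=\cos(\pi\sqrt d\,s^\top x)$, $s\in\{0,1\}^d$, are orthonormal under the uniform law. Their frequencies have norm at most $\pi d$.

A class is *solid* if, together with $\sum_s\theta_s\chi_s$, it contains every $\sum_s\theta'_s\chi_s$ with $|\theta_s'|\le|\theta_s|$. Members of a solid subset of $\mathcal U$ satisfy $\sum_s|\theta_s|\le1$, as one sees by evaluating at $x=0$.

## 3 Main results: features and Lasso are necessary

We first describe the Lasso. Let $m=\lceil N/2\rceil$. Let $J$ be the multiset of the last $m$ inputs of the prompt, including the query, and let $X$ consist of $J$ and the first $m$ inputs. The dictionary $\Phi_X$ has at most $3S^2$ features. The labels enter only through

$$b=\frac1m\sum_{i\le m}y_i\Phi_X(x_i).$$

Let $\mathsf{Hub}(t)=\int_0^t\mathrm{clip}(s)\,ds$ be the Huber function. Choose

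$$\hat\rho\in\arg\min_\rho\ \frac1m\sum_{x\in J}\mathsf{Hub}\big(\Phi_X(x)^\top\rho\big)-b^\top\rho+2\tau|\rho|_1,\tag{8}$$

and predict $\mathrm{clip}(\Phi_X(x_{N+1})^\top\hat\rho)$. We take the minimizer of least Euclidean norm, or zero if there is no minimizer.

**Theorem 1 (inverse theorem).** *Let $\mathcal F\subset\mathcal U$ be balanced, let $\mathsf{TF}$ have size $S$, let $\varepsilon\ge0$, and put $\varepsilon'=\varepsilon+4/S$. Suppose that $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal U)\le\varepsilon$ for every input law $P$.*

*(i) For every finite multiset $X$ and every $f\in\mathcal F$, there is a vector $\rho$ with*

$$\|f-\Phi_X^\top\rho\|_{1,X}+\frac\tau2|\rho|_1\le\sqrt{\varepsilon'}.$$

*(ii) The Lasso (8) has excess risk at most $14\sqrt{\varepsilon'}$ for every $P$ and every $r\in\mathcal U$.*

*Suppose instead that $\mathcal F$ is also convex, and assume only that $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal F)\le\varepsilon$ for every $P$.*

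*(iii) Let $\hat f\in\mathcal F$ be any measurable choice, depending only on $(X,b)$, that satisfies $|\langle\hat f,\Phi_X\rangle_X-b|_\infty\le\tau$ whenever this is possible. Its risk is at most $33\varepsilon'$ for every $P$ and every $r\in\mathcal F$.*

**A converse to both steps of the construction.** Part (i) recovers the linear representation from which Li et al. start, and part (ii) recovers their algorithm. Neither the features nor (8) use any knowledge of $\mathcal F$ or $P$. However often the original network revisits the labels, one linear pass over them suffices.

When the input law is known, the features can be fixed in advance and the optimal risk can be identified.

**Theorem 2 (known input law).** *Fix $P$.*

*(i) Let $\mathcal F\subset\mathcal R\subset\mathcal U$ be convex and symmetric. Every network of size $S$ satisfies*

$$\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal R)\ge\frac1{16}\mathcal W_{2S^6}-\frac{16}S.$$

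*For every $n$ for which $S=(N+1)n$ satisfies (5), some network with $L=1$ and $D=n$ satisfies*

$$\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal R)\le16\,\mathcal W_n+\frac5S.$$

*(ii) Let $\mathcal F$ be balanced. If $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal U)\le\varepsilon$, then some dictionary of at most $2S^6$ features satisfies*

$$\sup_{f\in\mathcal F}\min_\rho\Big\{\|f-\Phi^\top\rho\|_1+\tau|\rho|_1\Big\}\le4\sqrt{\varepsilon+16/S}.$$

*Conversely, if the left side is at most $\gamma$ for a dictionary of size $n$, then a one-layer network as in (i) has stable excess risk at most $32\gamma+5/S$.*

**The role of depth.** On a convex symmetric class with a known input law, one attention layer of polynomially larger width matches any number of layers, up to a constant factor in the risk. The additive terms are harmless: if $\mathcal F$ contains a function of norm at least $\tau$, then $\mathcal W_n\ge\tau^2\ge100(\log S)/S$. The upper bound uses unrestricted token-wise maps, so it describes what attention must extract and does not bound the cost of decoding.

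**Corollary 1 (the envelope is necessary).** *Let $P$ be uniform on $\mathcal C_d$, and let $\mathcal F\subset\mathcal U$ be solid.*

*(i) If $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal F)\le\varepsilon$, then there is a class $\mathcal G$ with $C_{\mathcal G}\le1+\pi dS^7$ such that every $f\in\mathcal F$ is within $L^2$ distance $\sqrt{\varepsilon+16/S}$ of $\mathcal G$.*

*(ii) If every $f\in\mathcal F$ is within $L^2$ distance $\gamma$ of a class $\mathcal G$ with $C_{\mathcal G}<C$, then a one-layer network with $D\le1+C^2/\gamma^2$ has $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal F)\le2\gamma+4D\tau^2+4/S$.*

Thus a family of solid classes can be stably learned to risk $\varepsilon$ at size $\mathrm{poly}(d,1/\varepsilon)$ if and only if it can be approximated to accuracy $\varepsilon$ by classes whose parameter (1) is $\mathrm{poly}(d,1/\varepsilon)$.

**Exact transformers.** The next result transfers the converses to transformers that are only assumed to work without perturbations.

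**Proposition 1.** *In (3), suppose that $\|Q_p\|$, $\|K_p\|$, $\|U\|$, $\|W\|$ and $\sum_p\|V_p\|$ are at most $B$ in every layer, where $B\ge2$ and the norms are spectral. Suppose that $\zeta:=B^{30L^2}\sqrt D\,\tau\le1$. Then the stable excess risk exceeds the unperturbed worst-case excess risk by at most $4\zeta$.*

For constant depth and polynomial weights and width, taking equality in (5) makes $\zeta$ small once $N$ exceeds a polynomial. Deep transformers can be stable too. Remark 1 in Appendix B shows that every class with features as in [3] satisfies the hypothesis of Theorem 1 at polynomial size.

**Why the features depend on the prompt.** The features in [3] are independent of $P$, whereas those in Theorem 1 are computed from the unlabeled inputs. Our last theorem shows that this difference cannot be removed.

**Theorem 3 (unknown input law).** *Let $\mathcal X=\mathcal C_d$ and $\gamma\in(0,1)$.*

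*(i) If $3\mid d$, there is a convex symmetric class $\mathcal F$, independent of $\gamma$, with the following properties.*

- *Each $f\in\mathcal F$ has $C_{\{f\}}\le1+\pi d$.*
- *A transformer (3), whose size and number of heads are $\mathrm{poly}(d,1/\gamma)$, has $\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal U)\lesssim\gamma$ for every $P$, at tolerance $\tau=\gamma^{25}$.*
- *For every dictionary of at most $2^{d/3-6}$ features, there are $P$ and $f\in\mathcal F$ such that $\|f-\Phi^\top\rho\|_1>1/3$ for all $\rho$.*

*(ii) If $4\mid d$, there is a convex symmetric class $\mathcal F$, independent of $\gamma$, with the following properties.*

- *For each $P$, some $O(\gamma^{-4})$ features approximate every $f\in\mathcal F$ within $\gamma$ in $L^1(P)$, with $|\rho|_1\le1$.*
- *Every network satisfies $\sup_P\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal F)\ge\frac14-\frac4S-O(S^22^{-d/4})$.*

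## 4 Analysis

The main idea is that a network cannot react to labels until one of its averages departs from the noise run. The first departure must be detected by a noise feature. Every task the network can learn is therefore visible to these features, and duality turns visibility into approximation.

The lemmas and Proposition 1 are proved in Appendix A, and Theorem 3 in Appendix B.

**Step 1: following the reference run.** Given a prompt with query $u$, its $S$ *calls* are the coordinates of the functions

$$z\mapsto\mathsf m_l\big(h^{l-1}(z;u),h\big),$$

where $l\le L$ and $h$ is $h_*^{l-1}(u)$ or one of the $h^{l-1}(z_j;u)$. Each call depends on the prompt only through the query and at most one demonstration.

**Lemma 1.** *For every reference law $\mu_0$ there is a perturbation such that, for demonstrations drawn from any law $\mu$,*

$$\mathbb P\big(\hat y\ne f^0(x_{N+1})\big)\le\frac1S+\mathbb P\Big(\text{some call }g\text{ has }|\mathbb E_\mu g-\mathbb E_{\mu_0}g|>\frac\tau2\Big).$$

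**Step 2: bounding the tasks that the features miss.** For independent $u,v\sim P$, put

$$\delta(r)=\mathbb P\big(\|r\|_{\Phi_{u,v}}>\tau/2\big).$$

**Lemma 2.** *If $\mathcal F$ and $\mathcal R$ are symmetric, then for all $f\in\mathcal F$ and $r\in\mathcal R$,*

$$2\langle r,f\rangle-\|f\|_2^2\le\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal R)+4/S+4N\delta(r).$$

If $P$ is the empirical law of $X$, then $\|r\|_{\Phi_X}\le\tau/2$ implies $\delta(r)=0$. For a general law, polynomially many features suffice.

**Lemma 3.** *There is a dictionary $\Phi$ of at most $2S^6$ features such that $N\delta(r)\le3/S$ for every $r\in\mathcal U$ with $\|r\|_\Phi\le\tau/4$.*

For this dictionary, the two lemmas give, for $f\in\mathcal F$ and $r\in\mathcal R$,

$$\|r\|_\Phi\le\tau/4\quad\Longrightarrow\quad2\langle r,f\rangle-\|f\|_2^2\le\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal R)+16/S.\tag{9}$$

Apply (9) to $(r/4,f/4)$, for each pair $(r,f)$ admissible in (7). This proves the lower bound in Theorem 2(i).

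**Step 3: passing to a linear representation.**

**Lemma 4.** *For $\lambda>0$,*

$$\min_\rho\big\{\|f-\Phi^\top\rho\|_1+\lambda|\rho|_1\big\}=\max\big\{\langle r,f\rangle:\ r\in\mathcal U,\ \|r\|_\Phi\le\lambda\big\}.$$

Take the empirical law of $X$, with $\Phi=\Phi_X$ and $\lambda=\tau/2$. Let $t\in[0,1]$ be the common value in Lemma 4, and let $r$ attain it. Since $tf\in\mathcal F$, Lemma 2 gives

$$\varepsilon'\ge2t\langle r,f\rangle-t^2\|f\|_2^2\ge t^2.$$

This proves Theorem 1(i). The same argument, with (9) and $\lambda=\tau/4$, proves the first claim of Theorem 2(ii).

**Step 4: learning from the extracted features.** Pair the first $m$ inputs with the last $m$, and write the pairs as $(x_i,x_i')$. Condition on the unordered pairs. This fixes $\Phi_X$, and the order within each pair is an independent fair coin.

For $\phi\in\Phi_X$, the variables $y_i\phi(x_i)-r(x_i')\phi(x_i')$ are then independent, centered and bounded by $2$. The same is true of $y_i\phi(x_i)-\frac12[(r\phi)(x_i)+(r\phi)(x_i')]$. By Hoeffding's inequality, each of the events

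$$|b-\langle r,\Phi_X\rangle_J|_\infty\le\tau,\qquad|b-\langle r,\Phi_X\rangle_X|_\infty\le\tau\tag{10}$$

fails with probability at most $6S^2e^{-m\tau^2/8}\le1/S$.

**Lemma 5.** *On the first event in (10), problem (8) has a minimizer. Moreover, $\hat r=\mathrm{clip}(\Phi_X^\top\hat\rho)$ satisfies, for all $f$ and $\rho$,*

$$\|\hat r-r\|_{2,J}^2-\|f-r\|_{2,J}^2\le4\|f-\Phi_X^\top\rho\|_{1,J}+6\tau|\rho|_1.$$

Since $\|\cdot\|_{1,J}\le2\|\cdot\|_{1,X}$, Theorem 1(i) makes the right side at most $12\sqrt{\varepsilon'}$ for every $f\in\mathcal F$. The fitted function is symmetric in the inputs of $J$. Its expected loss at the query therefore equals its expected average loss on $J$. The excess risk is at most $12\sqrt{\varepsilon'}+4/S\le14\sqrt{\varepsilon'}$, which proves Theorem 1(ii).

For part (iii), work on the second event in (10). Then $r$ is feasible, and $g=(\hat f-r)/4\in\mathcal F$ has $\|g\|_{\Phi_X}\le\tau/2$. Lemma 2, applied to the pair $(g,g)$, gives $\|g\|_{2,X}^2\le\varepsilon'$. Hence $\|\hat f-r\|_{2,J}^2\le32\varepsilon'$. By the same symmetry, the risk is at most $32\varepsilon'+4/S\le33\varepsilon'$. This completes the proof of Theorem 1.

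**Step 5: attaining the width with one layer.** Choose $\Phi$ within $1/(16S)$ of the infimum in (7). Use the message $y_i\Phi(x_i)$, and round the resulting average to a grid of spacing $\tau/2$. By (11) in Appendix A, the rounded vector $b$ satisfies $|b-\langle r,\Phi\rangle|_\infty\le2\tau$ with probability at least $1-1/S$. By the consistency rule, $b$ does not depend on the query.

For each of the finitely many values of $b$, fix $\hat r\in\mathcal R$ with $|b-\langle\hat r,\Phi\rangle|_\infty\le2\tau$, or take $\hat r=0$ if there is none. Let $\hat f$ be the $L^2(P)$ projection of $\hat r$ onto the closure of $\mathcal F$, and output $\hat f(x_{N+1})$.

For $f\in\mathcal F$, the projection satisfies $\|\hat f-\hat r\|_2^2\le\|f-\hat r\|_2^2-\|\hat f-f\|_2^2$. Consequently

$$\|\hat f-r\|_2^2-\|f-r\|_2^2\le2\langle\hat r-r,\hat f-f\rangle-\|\hat f-f\|_2^2.$$

On the good event, the pair $\big((\hat r-r)/4,(\hat f-f)/4\big)$ is a limit of pairs admissible in (7). The right side is then at most $16\mathcal W_n+1/S$. The bad event adds at most $4/S$, which proves Theorem 2(i).

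For the converse in Theorem 2(ii), apply this bound to the convex hull of $\mathcal F$, with $\mathcal R=\mathcal U$. Lemma 4 gives $\mathcal W_n\le2\gamma$.

**Step 6: recovering the envelope.** We prove Corollary 1. Take $\Phi$ from Lemma 3, and let

$$\Omega=\{s:\ |\langle\phi,\chi_s\rangle|>\tau/4\text{ for some }\phi\in\Phi\}.$$

Parseval's identity and (5) give $|\Omega|\le32S^6/\tau^2\le S^7$. For $f\in\mathcal F$, write $f=f_\Omega+w$, where $f_\Omega$ keeps the frequencies in $\Omega$.

By solidity, $w\in\mathcal F$ and its Fourier coefficients have $\ell_1$ norm at most one. Hence $\|w\|_\Phi\le\tau/4$, and (9) gives $\|w\|_2^2\le\varepsilon+16/S$. The class $\mathcal G=\{f_\Omega:f\in\mathcal F\}$ has $C_{\mathcal G}\le1+\pi d|\Omega|$. This proves (i).

For (ii), let $\nu$ be an envelope of $\mathcal G$ with $\int|\omega|_2\,d\nu\le C$. For $s\ne0$ and $g\in\mathcal G$,

$$|\langle g,\chi_s\rangle|\le E_s:=\int\big|\langle e^{i\omega^\top\cdot}-1,\chi_s\rangle\big|\,d\nu(\omega).$$

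Minkowski's inequality and Parseval's identity give $\sum_sE_s^2\le C^2$. So $\Omega=\{0\}\cup\{s:E_s>\gamma\}$ has at most $1+C^2/\gamma^2$ elements. For $w=f-f_\Omega$,

$$\|w\|_2^2=\langle w,f\rangle\le\inf_{g\in\mathcal G}\big\{\langle w,g\rangle+\|f-g\|_2\big\}\le2\gamma.$$

With probability at least $1-1/S$, the messages $y_i\chi_s(x_i)$, $s\in\Omega$, estimate all retained coefficients within $2\tau$. Clipping the estimated Fourier sum gives the claimed risk. ∎

## 5 Discussion

For stable transformers, the mechanism found by Li et al. is necessary as well as sufficient. An oracle inequality forces an $\ell_1$ representation, and the representing features can be read from the network on pure noise. On convex symmetric classes, depth can help to adapt the features to the inputs and to solve the regression problem, but the features need not adapt to the labels.

The theory has limits. It says nothing about networks that rely on fluctuations smaller than the sampling error. In the well-specified problem it needs convexity or solidity. For unknown input laws we obtain a reduction to Lasso but no width formula, and Theorem 3 rules out the two obvious candidates. We also do not know whether the square root in Theorem 1(ii) can be removed.

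## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

Write $\bar g=\frac1N\sum_{i\le N}g(z_i)$. Suppose that $|g|\le1$ and that $g$ depends on the prompt only through the query and one demonstration. Condition on these two. That demonstration contributes at most $2/N\le\tau/4$ to $|\bar g-\mathbb E_\mu g|$. Hoeffding's inequality for the remaining terms gives

$$\mathbb P\big(|\bar g-\mathbb E_\mu g|>\tau/2\big)\le2e^{-N\tau^2/32}\le2S^{-3}.\tag{11}$$

Hence any $S$ such functions are all accurate to $\tau/2$ with probability at least $1-1/S$.

To the average corresponding to a call $g$, assign the error $\mathbb E_{\mu_0}g-\bar g$, truncated to $[-\tau,\tau]$. This obeys the consistency rule. Outside the two exceptional events in the lemma, no truncation occurs.

In that case we argue by induction on $l$. If all tokens enter layer $l$ in their reference states, then each perturbed average equals $\mathbb E_{\mu_0}g$, so all tokens leave in their reference states. Thus $\hat y=f^0(x_{N+1})$. ∎

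### A.2 Proof of Lemma 2

Let $\mu$ have input law $P$ and labels in $\{\pm1\}$ with mean $r$. Let $\mu_0=P\times\mathrm{Unif}\{\pm1\}$. For every call $g$,

$$\mathbb E_\mu g-\mathbb E_{\mu_0}g=\langle r,\phi\rangle,\qquad\phi(x)=\tfrac12\big[g(x,1)-g(x,-1)\big].$$

Moreover, $\phi\in\Phi_{x_{N+1},x_j}$ for some $j\le N$. By Lemma 1, $\hat y=f^0(x_{N+1})$ except with probability at most $p=1/S+N\delta(r)$.

The same holds for $-r$, with the same $f^0$. Compare with $f$ and $-f$ respectively. Since the loss is at most $4$, for both signs we get

$$\mathcal E_P\ge\|f^0\mp r\|_2^2-4p-\|f-r\|_2^2.$$

Averaging the two bounds gives $\mathcal E_P\ge\|r\|_2^2-\|f-r\|_2^2-4p$, as claimed. ∎

### A.3 Proof of Lemma 3

Draw $k=S^5$ independent pairs $(u,v)$, and let $\Phi$ be the union of their lists $\Phi_{u,v}$. Then $|\Phi|\le3DLk\le2S^6$.

Let $\psi(t)=\min\{1,(4|t|/\tau-1)_+\}$. This function is $(4/\tau)$-Lipschitz, vanishes for $|t|\le\tau/4$, and equals one for $|t|\ge\tau/2$.

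Fix one of the $3DL$ positions in the list. Let $\phi$ be the random feature in that position, with sampled copies $\phi_1,\dots,\phi_k$. Symmetrization and the contraction inequality, with independent signs $\xi_i$, give

$$\mathbb E\sup_{\|r\|_2\le1}\Big[\mathbb E_\phi\psi(\langle r,\phi\rangle)-\frac1k\sum_i\psi(\langle r,\phi_i\rangle)\Big]\le\frac8\tau\,\mathbb E\Big\|\frac1k\sum_i\xi_i\phi_i\Big\|_2\le\frac8{\tau\sqrt k}.$$

Choose a draw for which the sum of these suprema over all positions is at most $24DL/(\tau\sqrt k)$. If $\|r\|_\Phi\le\tau/4$, all the empirical terms vanish. Since $\tau\ge8/\sqrt S$, we obtain

$$N\delta(r)\le\frac{24S}{\tau\sqrt k}\le\frac3S.\qquad∎$$

### A.4 Proof of Lemma 4

The left side equals

$$\inf_\rho\max_{r\in\mathcal U}\big\{\langle r,f-\Phi^\top\rho\rangle+\lambda|\rho|_1\big\},$$

and it is attained by coercivity. The set $\mathcal U$ is convex and weakly compact in $L^2(P)$, so Sion's minimax theorem lets us exchange the two operations. The infimum over $\rho$ is $\langle r,f\rangle$ if $\|r\|_\Phi\le\lambda$, and is $-\infty$ otherwise. ∎

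### A.5 Proof of Lemma 5

All inner products here are over $J$, and $\Phi=\Phi_X$. Since $\mathsf{Hub}(t)\ge r(x)t-\frac12$, the objective in (8) is at least $\tau|\rho|_1-\frac12$. A minimizer therefore exists.

The optimality condition is $\langle\hat r,\Phi\rangle-b=-2\tau s$, where $s$ is a subgradient of $|\cdot|_1$ at $\hat\rho$. Together with (10), this gives

$$\|\hat r-r\|_\Phi\le3\tau,\qquad\langle\hat r-r,\Phi^\top\hat\rho\rangle\le-\tau|\hat\rho|_1\le0.$$

Because $|r|\le1$, we have $(\hat r-r)(\Phi^\top\hat\rho-\hat r)\ge0$ pointwise. Hence $\langle\hat r-r,\hat r\rangle\le0$, and

$$\|\hat r-r\|_2^2-\|f-r\|_2^2\le2\langle\hat r-r,\hat r-f\rangle\le2\langle r-\hat r,f\rangle.$$

Now write $f=(f-\Phi^\top\rho)+\Phi^\top\rho$, and use $|r-\hat r|\le2$ and $\|\hat r-r\|_\Phi\le3\tau$. ∎

### A.6 Proof of Proposition 1

Put $R=B^{7L}$ and normalize the messages by $BR$. A perturbation then adds to each attention output a vector of norm at most $\eta=BR\sqrt D\,\tau\le1$.

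Initial states have norm at most $2$. Attention multiplies a bound on the norms by at most $2B+2\le B^3$, and the feed-forward step multiplies it by at most $1+B^2\le B^3$. All states therefore have norm at most $R$, which justifies the normalization.

Measure the distance between two runs by the largest Euclidean distance between corresponding tokens. Attention is Lipschitz with constant $1+2B+B^3R^2\le B^4R^2$. The distance $\Delta_l$ between the exact and perturbed runs thus satisfies

$$\Delta_l\le B^{21L}(\Delta_{l-1}+\eta).$$

It follows that $\Delta_L\le LB^{21L^2}\eta\le\zeta$. The squared loss is $4$-Lipschitz in the clipped output. ∎

## Appendix B. Proof of Theorem 3

### B.1 A stable kernel iteration

Let $\kappa_1,\kappa_2$ be symmetric kernels bounded by one. Assume that each is within $\tau$ of a linear combination of attention scores $\sigma((Qh)^\top Kh')$, once feed-forward layers have stored suitable functions of the input in each token. Let $\mathsf K_1,\mathsf K_2$ be their integral operators on $L^2(P)$.

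**Lemma 6.** *For every $T\ge1$ there is a transformer (3), independent of $P$ and using $O(T)$ further layers, with the following property. For all $P$, all $r,f\in\mathcal U$ and all perturbations,*

$$\mathbb E\big(\hat y-r(x_{N+1})\big)^2-\|f-r\|_2^2\le2\sup_s\langle s,f\rangle+O(T^3\tau+1/S),$$

*where the supremum is over $s$ with $\|s\|_2\le1$ and $\|\mathsf K_as\|_2\le T^{-1/2}$ for $a=1,2$.*

*Proof.* We first analyze the population (Landweber) iteration. Let $M=(\mathsf K_1^2+\mathsf K_2^2)/2$, so that $0\preceq M\preceq I$. Set $g_0=0$ and $g_{t+1}=g_t+M(r-g_t)$. Since $\|\mathsf K_ag\|_\infty\le\|g\|_2$, we have $|g_t|\le t$.

The residual $s=r-g_T=(I-M)^Tr$ satisfies $\|s\|_2\le1$, $\langle s,r\rangle\ge\|s\|_2^2$, and

$$\|\mathsf K_as\|_2^2\le2\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2T}\le1/T.$$

Moreover,

$$\|r-f\|_2^2\ge2\langle s,r-f\rangle-\|s\|_2^2\ge\|s\|_2^2-2\langle s,f\rangle.$$

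So $g_T$ satisfies the claimed bound without the error term.

In the transformer, token $j$ stores a number $G_j$, initially zero. One round uses two attention layers to compute

$$Z_{a,j}\approx\frac1N\sum_{i\le N}\kappa_a(x_j,x_i)(y_i-G_i),\qquad G_j\leftarrow G_j+\frac1{2N}\sum_a\sum_{i\le N}\kappa_a(x_j,x_i)Z_{a,i}.$$

Put $\Lambda=T+2$, and let $w\in\{0,1\}$ be the coordinate that marks demonstrations. Before a value $c$ is sent, a feed-forward layer replaces it by

$$\mathrm{ReLU}(c+\Lambda w)-\mathrm{ReLU}(c-\Lambda w)-\Lambda w.$$

This truncates the value to $[-\Lambda,\Lambda]$ and makes it zero at the query. Scratch coordinates are reset using $c-\mathrm{ReLU}(c)+\mathrm{ReLU}(-c)=0$. Messages are $O(T)$, so perturbations and kernel approximation add $O(T\tau)$ to each average.

Apply (11) to the $4T(N+1)$ averages of the population iteration. With probability at least $1-1/S$, their sampling errors are all $O(T\tau)$. On this event, and as long as no truncation occurs, $\Delta_j^t=G_j-g_t(x_j)$ obeys

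$$\Delta^{t+1}_j=\Delta_j^t-(\widehat M\Delta^t)_j+O(T\tau),$$

where $\widehat M$ is the empirical version of $M$.

On the demonstrations, $I-\widehat M$ is a contraction in the root-mean-square norm. That norm of $\Delta^t$ is therefore $O(T^2\tau)$. It bounds $|(\widehat M\Delta^t)_j|$ at every token, including the query. Hence $|\Delta_j^t|=O(T^3\tau)$ for all $j$ and $t\le T$.

If $T^3\tau$ is below a small constant, induction shows that no truncation occurs. Otherwise the lemma is trivial. Clipping $G_{N+1}$ completes the proof. ∎

**Remark 1.** Suppose, as in [3], that a feed-forward layer computes $n$ features in $\mathcal U$ that approximate every $f\in\mathcal F$ uniformly within $\gamma$, with $|\rho|_1\le A$. Take $\kappa_1=\kappa_2=\Phi(x)^\top\Phi(v)/n$. Two heads approximate this kernel, because $4c[\sigma(t/c)-\sigma(0)]\to t$ as $c\to\infty$. Since $\|s\|_\Phi^2\le n\langle s,\mathsf K_1s\rangle$, Lemma 6 gives, for every $P$,

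$$\mathcal E_P(\mathsf{TF};\mathcal F,\mathcal U)\lesssim\gamma+A\sqrt n\,T^{-1/4}+T^3\tau+1/S.$$

### B.2 Proof of part (i)

**The class.** Let $q=2^{d/3}$, and identify the cube with $\mathbb F_q^3$ by an $\mathbb F_2$-linear map on the bits. Consider the $q^3$ lines

$$\ell=p+\mathbb F_q\,(1,t,t^2),\qquad p\in\mathbb F_q^3,\ t\in\mathbb F_q.$$

Let $\mathcal F$ be the convex hull of the functions $\pm\mathbf 1_\ell$. Each line is an affine subspace over $\mathbb F_2$, so the Fourier coefficients of its indicator have $\ell_1$ norm one. This gives $C_{\{f\}}\le1+\pi d$.

**The kernels.** Put $\mathsf Q(w)=w_2^2+w_1w_3$, and define

$$\kappa_1(x,v)=\mathbf 1\{\mathsf Q(x+v)=0\},\qquad\kappa_2(x,v)=\mathbf 1\{x=v\}.$$

In characteristic two, with $w=x+p$,

$$\mathsf Q\big(w+c(1,t,t^2)\big)=\mathsf Q(w)+c\,(w_1t^2+w_3).$$

If this vanishes for two values of $c$, then $w=w_1(1,t,t^2)$, so $x\in\ell$. Thus $\kappa_1(x,\cdot)$ equals one on all of $\ell$ when $x\in\ell$, and on at most one point of $\ell$ otherwise.

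**Computing the kernels by attention.** Each kernel is the indicator that a vector $\pi(x,v)$ vanishes, where $\pi$ consists of at most $d$ polynomials of degree at most two over $\mathbb F_2$. By Hoeffding's inequality and a union bound, there are $O(d/\tau^2)$ binary vectors $\beta$ such that the average of $(-1)^{\beta\cdot\pi}$ has magnitude at most $\tau/2$ for every $\pi\ne0$. At $\pi=0$ this average is one.

For each $\beta$, the bit $\beta\cdot\pi(x,v)$ is the parity of an integer $k=O(d^2)$, the number of its monomials that equal one. One feed-forward layer stores the pairwise products of the bits of each input. After that, $k$ is a bilinear form in the two token states. Finally,

$$(-1)^k=1+2\sum_{j\ge1}(-1)^j\,\mathbf 1\{k\ge j\},$$

and each step function is approximated arbitrarily well on the integers by $\sigma(c(k-j+\frac12))$ with $c$ large. So $O(d^3/\tau^2)$ heads suffice for Lemma 6.

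**The risk.** Fix $P$ and $\ell$. Call a point of $\ell$ *light* if its mass is at most $\gamma^3$, and let $\alpha$ be the total mass of the light points.

If $\alpha\ge\gamma^2$, let $\rho$ be the indicator of the light points divided by $\alpha$. Then $\mathsf K_1\rho$ equals one on $\ell$ and lies in $[0,\gamma]$ elsewhere.

If $\alpha<\gamma^2$, let $\rho(v)=1/P(\{v\})$ on the other points of $\ell$, and let $\rho=0$ elsewhere. Then $\mathsf K_2\rho$ differs from $\mathbf 1_\ell$ only on the light points.

In both cases $\|\mathbf 1_\ell-\mathsf K_a\rho\|_2\le\gamma$ for some $a$, and $\|\rho\|_2\le\gamma^{-3}$. The supremum in Lemma 6 is therefore at most $\gamma+\gamma^{-3}T^{-1/2}$ for $f=\pm\mathbf 1_\ell$, and by convexity for all $f\in\mathcal F$. Take $T=\lceil\gamma^{-8}\rceil$, $\tau=\gamma^{25}$, and a polynomial $N$ satisfying (5). The stable excess risk is then $O(\gamma)$.

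**Fixed features fail.** Let $A$ be the $q^3\times q^3$ line-point incidence matrix, and let $A_0=A-q^{-2}\mathbf 1\mathbf 1^\top$. The additive character indexed by $\xi\in\mathbb F_q^3$ is an eigenvector of $A^\top A$, with eigenvalue

$$q\cdot\#\{t:\ \xi_1+\xi_2t+\xi_3t^2=0\}.$$

This is at most $2q$ for $\xi\ne0$. Since $A_0\mathbf 1=0$, we get $\|A_0\|\le\sqrt{2q}$.

Suppose that every $\mathbf 1_\ell$ is uniformly within $1/3$ of the span of $n$ features. The approximants form a matrix $\tilde A$ of rank at most $n$, with entries bounded by $4/3$. Its trace norm is at most $\frac43\sqrt n\,q^3$.

We have $\mathrm{tr}(A_0^\top A)=q^4-q^2$, and the absolute entries of $A_0$ sum to twice this number. Hence

$$\frac{q^4}4\le\frac{q^4-q^2}3\le\mathrm{tr}(A_0^\top\tilde A)\le\sqrt{2q}\cdot\frac43\sqrt n\,q^3.$$

This forces $n\ge9q/512>q/64$.

For $n\le q/64$, some $\mathbf 1_\ell$ is therefore at uniform distance greater than $1/3$ from the span. By duality, there is a signed measure $\psi$ of total variation one that annihilates the span and has $\psi(\ell)>1/3$. The input law $P=|\psi|$ proves the claim. ∎

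### B.3 Proof of part (ii)

Let $q=2^{d/4}$ and identify the cube with $\mathbb F_q^4$. Let $\mathcal F$ be the convex hull of $\pm\mathbf 1_H$, where $H$ ranges over affine hyperplanes.

**Features for each law.** A set shattered by hyperplanes is affinely independent and lies in a hyperplane, so the VC dimension is at most four. Haussler's bound [25] states that a class of VC dimension $v$ has an $L^1(P)$ cover of radius $\gamma$ with at most $e(v+1)(2e/\gamma)^v$ elements. Use this cover as the dictionary, and extend to $\mathcal F$ by convexity.

**The lower bound.** Choose $H$ uniformly at random. Let $\mu_H$ produce, with equal probabilities, a uniform point of $H$ with label one or a uniform point outside $H$ with label zero. Let $\mu_0$ produce a uniform point with an independent fair label in $\{0,1\}$.

Up to four uniform points of $H$ are affinely independent with probability $1-O(1/q)$. Given this event, and after averaging over $H$, they are uniform among affinely independent tuples. A uniform point outside $H$ is within $1/q$ of a uniform point in total variation. So four examples drawn with the same random $H$ are within $O(1/q)$ of $\mu_0^{\otimes4}$ in total variation.

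Use $\mu_0$ as the reference law. A call $g$ is determined by at most two examples, one of which supplies the query. With two further examples $z,z'$,

$$\mathbb E\big(\mathbb E_{\mu_H}g-\mathbb E_{\mu_0}g\big)^2=\mathbb E\big[(g(z)-\mathbb E_{\mu_0}g)(g(z')-\mathbb E_{\mu_0}g)\big]=O(1/q).$$

The last step holds because the integrand is bounded and has mean zero under $\mu_0^{\otimes4}$.

By Markov's inequality and Lemma 1, $\hat y=f^0(x_{N+1})$ except with probability

$$\frac1S+O\Big(\frac S{q\tau^2}\Big)\le\frac1S+O\Big(\frac{S^2}q\Big).$$

The fixed function $f^0$ has average risk at least $1/4-O(1/q)$, because the query and its label are within $O(1/q)$ of $\mu_0$. Some hyperplane therefore gives the stated risk. ∎

## References

1. J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
2. Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.
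3. G. Li, Y. Jiao, Y. Huang, Y. Wei, Y. Chen. Transformers meet in-context learning: A universal approximation theory. arXiv:2506.05200.
4. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
5. M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, R. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
6. A. Hsu, Z. Shen, W. Liao, R. Lai. Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer. arXiv:2605.05176.
7. Z. Cheng, X. Guo, B. Hambly. Transformers with signatures: Towards universal in-context learning in path space. arXiv:2611.31439.
8. T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367.
9. J. Kim, T. Suzuki. Transformers learn nonlinear features in context. arXiv:2402.01258.
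10. R. Raj, G. Reddy. When does depth matter for in-context learning? arXiv:2606.16694.
11. M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
12. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
13. V. Feldman. A complete characterization of statistical query learning with applications to evolvability. J. Comput. Syst. Sci., 2012.
14. V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. arXiv:1703.00066.
15. A. Gollakota, S. Karmalkar, A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.
16. A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
17. I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.
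18. D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335.
19. S. Gal, C. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. Applicable Analysis, 1980.
20. D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
21. A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. Electron. J. Stat., 2020.
22. P. Alquier, M. Hebiri. Transductive versions of the LASSO and the Dantzig selector. J. Statist. Plann. Inference, 2012.
23. M.-F. Balcan, A. Blum, N. Srebro. Improved guarantees for learning via similarity functions. COLT, 2008.
24. R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. J. Combin. Theory B, 1991.
25. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
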